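# A COMPLEXITY THRESHOLD FOR MINIMIZING THE PRODUCT OF TWO DISCRETE CONVEX QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of two positive convex quadratic functions is to be minimized over the integer points of a polytope. It is shown that, for any fixed number $n\ge2$ of variables, the complexity of this problem is governed by the condition number of one Hessian relative to the other. If this number is bounded by a constant less than 9, the problem is solved exactly in polynomial time. If it equals 9, the problem is NP-hard, even for separable functions of two variables on a box or without constraints. The threshold is also determined for every weighted product $f^pg^q$ with positive integer exponents. It always lies in $[9,\,5+2\sqrt6)$.

## 1. Introduction

A product of two positive convex functions $f,g$ can be minimized by following the minimizers of $f+tg$ as $t$ varies [1, 2]. Nghia, Chinh and Duong [1] developed this method for separable functions over a general supermatroid and tested it on convex quadratics. Their algorithm visits every breaking point of the parametric problem. They observed about $2n$ such points in $n$ variables, but there can be exponentially many in the size of the data. For instance, $f=x^2+1$ and $g=(x-U)^2+1$ give $U$ breaking points on $\{0,\dots,U\}$. It is therefore natural to ask how the two factors must be related for this walk to be avoidable.

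The known results do not settle this question. Over general polytopes of variable dimension, even linear multiplicative programming is NP-hard [3]. In fixed dimension, integer minimization over a polytope takes polynomial time for linear objectives [4], convex polynomials [5], cubics in the plane [6] and all quadratics [7]. Ari and Hildebrand have extended the last result to all cubics, as reported in [8]. Our objective, however, is a nonconvex quartic. Quartics are NP-hard in the plane [9], but the proof uses $(x^2-r-My)^2$, whose factors change sign.

In this paper we give a sharp answer for quadratic factors in fixed dimension. The deciding quantity is the relative condition number of the two Hessians, which we call the *spread*. If $f=\sum a_jx_j^2+\cdots$ and $g=\sum b_jx_j^2+\cdots$ are separable with $a_j,b_j>0$, it equals $\max_{i,j}a_ib_j/(a_jb_i)$. Its critical value is 9. To our knowledge, neither the algorithm below this value nor the hardness at it was known.

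Section 2 states the problem, with exponents, and reduces it to a one-parameter family of convex sets. Section 3 shows that below the threshold the union of these sets is locally convex up to a constant factor. The polynomial algorithm is described in Section 4. In Section 5 we prove that neither the threshold nor the restriction to fixed dimension can be relaxed unless P = NP, even within the class of test problems of [1].

## 2. Reduction of the weighted product to a parametric problem

Consider the problem
$$\min\{f(x)^p g(x)^q : x\in D\},\qquad D=P\cap\mathbb Z^n, \tag{1}$$
where $p,q$ are positive integers and $P=\{x\in\mathbb R^n:\sigma_i(x)\ge0,\ i=1,\dots,m\}$ is bounded. The $\sigma_i$ are affine, and $f,g$ are convex polynomials of degree at most two which are positive on $D$. All coefficients are rational and written in binary. The general supermatroids of the tree type used in [1], in particular boxes, are sets $D$ of this form.

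Let $A,B$ be the quadratic parts of $f,g$. The *spread* $\kappa(f,g)$ is the least $\kappa\ge1$ such that
$$A(y)B(z)\le\kappa A(z)B(y)\quad\text{for all }y,z\in\mathbb R^n, \tag{2}$$
and is $+\infty$ if there is none. For positive definite forms it is the ratio of the extreme eigenvalues of $A^{-1}B$. It equals 1 if the forms are proportional or one factor is linear. It does not increase under restriction to an affine subspace.

Put
$$N=p+q,\quad a=\frac pN,\quad b=\frac qN,\quad \mu=\frac{1+a}3,\quad \nu=\mu(1-\mu)=\frac{2+ab}9,$$
and define $\kappa^*=\kappa^*(p,q)>1$ by
$$\frac{(\kappa^*-1)^2}{\kappa^*}=\frac{16}{2+ab}=\frac{16}{9\nu}. \tag{3}$$
Then $9\le\kappa^*<5+2\sqrt6$, and $\kappa^*=9$ exactly when $p=q$.

Until the end of Section 4 we assume that
$$\kappa(f,g)\le\kappa^*-\delta, \tag{4}$$
where $1/\delta$ is a given positive integer. In these sections $n$ is fixed, and "polynomial" means polynomial in the size of the data, in $N$ and in $1/\delta$.

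**LEMMA 1.** *It suffices to treat the case in which $f,g$ have integer coefficients and $A+B$ is positive definite.*

PROOF. Multiply $f,g$ by positive integers to clear denominators. Choose a coordinate vector $z$ with $(\alpha,\beta)=(A(z),B(z))\ne(0,0)$. If there is none, then $A=B=0$, and we take $(\alpha,\beta)=(1,0)$. Add $\varepsilon\alpha\|x\|^2$ to $f$ and $\varepsilon\beta\|x\|^2$ to $g$.

The new form $A+B$ is positive definite. The spread does not increase, because (2) is bilinear in the pairs $(A(y),B(y))$ and $(A(z),B(z))$. For a suitable rational $\varepsilon>0$ of polynomial size, the objective increases by less than 1 on $D$. As it was integer valued, every new minimizer is an old one. Finally, clear denominators again. ∎

We assume this case from now on, and compute an integer $U$ of polynomial size with $1\le f,g\le U$ on $D$. By binary search, it is enough to solve the following problem for integers $1\le c\le U^N$:
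$$\text{find } x\in D \text{ with } f(x)^pg(x)^q\le c,\ \text{ or show that there is none.} \tag{5}$$
Compute by bisection a rational $\gamma>0$ with $c+\frac12\le\gamma^Na^pb^q<c+1$. For $t>0$ define
$$F(x,t)=f(x)+tg(x),\qquad K_t=\{x\in P: F(x,t)\le\gamma t^b\}.$$
The sets $K_t$ are compact and convex. The next lemma is a quantitative form of the argument behind Theorem 1 of [1].

**LEMMA 2.** *Put $T=2NU$ and $\varepsilon_0=1/(4cN^2U)$.*

*a) Every integer point of any $K_t$ solves (5).*

*b) If $x$ solves (5), then $F(x,t)<\gamma t^b$ on a subinterval of $(0,T]$ of length at least $\varepsilon_0$.*

PROOF. For $x\in D$, the weighted arithmetic–geometric mean inequality gives
$$a^pb^q\big(F(x,t)/t^b\big)^N\ge f(x)^pg(x)^q,$$
with equality at $t_x=qf(x)/(pg(x))\in[1/(NU),NU]$. The right side is an integer, so a) follows. If $x$ solves (5) and $t_x\le t\le(1+\frac1{4cN})t_x$, the left side is at most $e^{1/(4c)}c<c+\frac12$. This proves b). ∎

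## 3. Description of the parametric family below the threshold

Call a set $I\subset\{1,\dots,m\}$, possibly empty, *independent* if the linear parts $\bar\sigma_i$ of the $\sigma_i$, $i\in I$, are linearly independent. Fix such a set. The form $H_t=A+tB$ is positive definite for $t>0$. Hence $F(\cdot,t)$ has a unique minimizer $x(t)$ on the affine space $\{\sigma_i=0,\ i\in I\}$. Denote the minimum by $\varphi(t)$ and the Lagrange multipliers by $\lambda_i(t)$, so that for all $x\in\mathbb R^n$
$$F(x,t)=\varphi(t)+\sum_{i\in I}\lambda_i(t)\sigma_i(x)+H_t(x-x(t)). \tag{6}$$
By Cramer's rule, $x(t)$, $\lambda_i(t)$ and $\varphi(t)$ are rational functions of $t$, computable in polynomial time. Put
$$h(t)=\gamma t^b-\varphi(t).$$

We say that $I$ is *admissible at $t$* if $x(t)\in P$, all $\lambda_i(t)\ge0$, and $h(t)>0$. If $F(x,t)<\gamma t^b$ for some $x\in P$, then some independent set is admissible at $t$. This follows from the Kuhn–Tucker conditions for $\min_PF(\cdot,t)$ and Carathéodory's theorem.

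The sets $K_t$ form a tube along the curve $x(t)$, and $h$ controls its thickness. We shall show that this tube cannot bend much more than its thickness. The threshold enters only through the following inequality.

**LEMMA 3.** *Let $0\le\xi_-\le\xi_+\le1$ satisfy $\xi_+(1-\xi_-)\le\kappa\,\xi_-(1-\xi_+)$, where $\kappa=\kappa^*-\delta$. Then*
$$\frac\nu4-(\xi_+-\mu)(\mu-\xi_-)\ge\frac{\delta}{300}.$$

PROOF. Write $\xi_\pm=\mu\pm d_\pm$. Since $d_++d_-\ge0$ and $\nu\ge2/9$, we may assume that $d_\pm>0$. Then $y=d_+d_-/\nu$ lies in $(0,1]$. After expansion the hypothesis reads
$$(\kappa\mu+1-\mu)\,d_++(\kappa(1-\mu)+\mu)\,d_-\le(\kappa-1)(\nu+d_+d_-). \tag{7}$$
The two coefficients on the left have product $\kappa+\nu(\kappa-1)^2$. Applying the arithmetic–geometric mean inequality and squaring, we get $4y\kappa\le\nu(\kappa-1)^2(1-y)^2$. Thus $y<1$ and
$$\chi(y):=\frac{4y}{(1-y)^2}\le\nu\,\frac{(\kappa-1)^2}{\kappa}.$$
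The function $\chi$ increases on $[0,1)$, and $\chi(1/4)=16/9=\nu(\kappa^*-1)^2/\kappa^*$. Hence $y<1/4$. As $\chi'\le12$ on $[0,1/4]$,
$$12\Big(\frac14-y\Big)\ge\nu\delta\Big(1-\frac1{\kappa\kappa^*}\Big)\ge\frac89\,\nu\delta .$$
It follows that $\nu(\frac14-y)\ge\frac2{27}\nu^2\delta\ge\delta/300$. ∎

Fix $t_0>0$ and write $t=t_0(1+\tau)$. Put
$$x_0=x(t_0),\quad v=t_0x'(t_0),\quad r(\tau)=x(t)-x_0-\tau v,$$
and let $h(t)=\sum_kh_k\tau^k$ be the Taylor expansion of $h$ at $\tau=0$.

**LEMMA 4.** *For $|\tau|\le1/2$,*
$$H_{t_0}(r(\tau))\le\frac{4804}{\delta}\,\tau^4\max\{|h_2|,|h_3|,|h_4|\}.$$

PROOF. If $|I|=n$, then $r=0$. Otherwise choose a basis $(e_j)$ of $\{\bar\sigma_i=0,\ i\in I\}$ which is orthonormal for $H_{t_0}$ and diagonalizes $B$. Put $\xi_j=t_0B(e_j)$, so that $A(e_j)=1-\xi_j$ and $0\le\xi_j\le1$. Let $\xi_-$ and $\xi_+$ be the least and the greatest $\xi_j$. By (2) and (4), they satisfy the hypothesis of Lemma 3.

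With $2w_j=t_0\nabla g(x_0)\cdot e_j$ we have
$$F\Big(x_0+\sum_j z_je_j,\,t\Big)=\varphi(t_0)+\tau t_0g(x_0)+\sum_j\big[(1+\tau\xi_j)z_j^2+2\tau w_jz_j\big].$$
The minimum is attained at $z_j=-\tau w_j/(1+\tau\xi_j)$. Therefore
$$r(\tau)=\sum_j\frac{\tau^2\xi_jw_j}{1+\tau\xi_j}\,e_j,\qquad \varphi(t)=\varphi(t_0)+\tau t_0g(x_0)-\sum_j\frac{\tau^2w_j^2}{1+\tau\xi_j}.$$
In particular, $H_{t_0}(r(\tau))\le4\tau^4\sum w_j^2$.

Put $\Gamma=\gamma t_0^b\,ab/2>0$. Expanding $(1+\tau)^b$, we find
$$h_2=\sum w_j^2-\Gamma,\qquad -h_3=\sum w_j^2\xi_j-\Gamma\mu,\qquad h_4=\sum w_j^2\xi_j^2-\Gamma\Big(\mu^2+\frac\nu4\Big).$$
Consequently
$$h_4+(\xi_-+\xi_+)h_3+\xi_-\xi_+h_2=\sum_jw_j^2(\xi_j-\xi_-)(\xi_j-\xi_+)-\Gamma\Big[\frac\nu4-(\xi_+-\mu)(\mu-\xi_-)\Big].$$
The sum on the right is nonpositive, so by Lemma 3 the right side is at most $-\Gamma\delta/300$. Writing $\bar h=\max\{|h_2|,|h_3|,|h_4|\}$, we obtain $\Gamma\le1200\bar h/\delta$. Hence $\sum w_j^2=h_2+\Gamma\le1201\bar h/\delta$. ∎

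REMARK 1. The use of $(\xi-\xi_-)(\xi-\xi_+)$ comes from the Bhatia–Davis bound on the variance [10], and it explains the number 9. Let $p=q$. The equations $h_2=h_3=h_4=0$ say that the $\xi_j$, with weights $w_j^2/\Gamma$, have mean $1/2$ and variance $1/16$. The least spread which permits this is attained at $\xi_-=1/4$, $\xi_+=3/4$, and it equals $(3/4)^2/(1/4)^2=9$.

Call a pair $(t_0,\rho)$, $0<\rho\le1/2$, *regular* for $I$ if each function $\psi$ among
$$h(t),\qquad\lambda_i(t)\ \ (i\in I),\qquad\sigma_i(x(t))\ \ (1\le i\le m) \tag{8}$$
is holomorphic near the complex disc $|t-t_0|\le\rho t_0$ and satisfies $|\psi(t)-\psi(t_0)|\le|\psi(t_0)|/2$ on it. Put $\eta=\delta/20$. The *core* of the pair is the real interval $J=\{t:|t-t_0|\le\eta\rho t_0\}$. The functions (8) have constant sign on $J$, so $I$ is admissible either at all points of $J$ or at none.

**THEOREM 1.** *Assume (4). Let $(t_0,\rho)$ be regular for $I$, and let $I$ be admissible at $t_0$. Put $C=K_{t_0}-x_0$ and*
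$$V=x_0+[-\eta\rho,\eta\rho]\,v+\tfrac18C.$$
*Then $V$ is compact and convex, contains $x_0$, and*
$$V\subset\bigcup_{t\in J}K_t\subset x_0+33\,(V-x_0).$$

PROOF. The set $C$ is compact and convex, and it contains $0$ by admissibility. Let $t\in J$. By (6), the set $C_t=K_t-x(t)$ consists of the $z$ with
$$\sigma_i(x(t))+\bar\sigma_i(z)\ge0\quad(1\le i\le m),\qquad \sum_{i\in I}\lambda_i(t)\bar\sigma_i(z)+H_t(z)\le h(t).$$
The first conditions give $\bar\sigma_i(z)\ge0$ for $i\in I$, so every term of the last condition is nonnegative. Each of $\sigma_i(x(t))$, $\lambda_i(t)$, $H_t(z)$, $h(t)$ lies between $1/2$ and $3/2$ times its value at $t_0$. Replacing $z$ by $z/4$ divides every term containing $z$ by at least 4. It follows that
$$\tfrac14C\subset C_t\subset4C. \tag{9}$$

We claim that $\pm r(\tau)\in\frac18C$ for $|\tau|\le\eta\rho$. By Cauchy's inequality, the Taylor coefficients in $\tau$ of each function (8) satisfy $|\psi_k|\rho^k\le|\psi_0|/2$ for $k\ge1$. For $\psi=\sigma_i(x(t))$ this yields
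$$|\bar\sigma_i(r(\tau))|=\Big|\sum_{k\ge2}\psi_k\tau^k\Big|\le\eta^2\sigma_i(x_0)\le\tfrac18\sigma_i(x_0).$$
In particular $\bar\sigma_i(r(\tau))=0$ for $i\in I$. For $\psi=h$, together with Lemma 4, it yields
$$H_{t_0}(8r(\tau))\le64\cdot\frac{4804}\delta\,\eta^4\rho^4\cdot\frac{h_0}{2\rho^4}=\frac{153728}{160000}\,\delta^3h_0\le h_0 .$$
Thus $\pm8r(\tau)$ satisfies all the conditions defining $C$, and the claim holds.

Now let $|\tau|\le\eta\rho$ and $z\in\frac18C$. By the claim and (9),
$$x_0+\tau v+z=x(t)+(z-r(\tau))\in x(t)+\tfrac14C\subset K_t .$$
This is the first inclusion. The second follows from
$$K_t=x_0+\tau v+r(\tau)+C_t\subset x_0+\tau v+\tfrac{33}8C.\qquad∎$$

## 4. The algorithm for minimizing the product in fixed dimension

We first show that polynomially many cores suffice. Subdivisions on which slacks vary by a bounded factor are familiar from the study of integer hulls [11]. Here we subdivide the parameter axis.

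**LEMMA 5.** *For an independent set $I$ and a rational $0<\varepsilon<1$ of polynomial size, one can compute in polynomial time a list of rational regular pairs whose cores cover $(0,T]$ up to a set of measure at most $\varepsilon$.*

PROOF. The functions (8) are rational functions of $s=t^{1/N}$ (principal branch), of polynomial degree and size. Discard those which vanish identically. List, with multiplicities, the complex roots of the numerators and denominators of the others. Add the number $0$ and call the resulting list $\zeta_1,\dots,\zeta_R$.

Put $\varepsilon_1=\varepsilon/(4RNT)$. Roots of rational polynomials can be approximated in time polynomial in the degree, the size and the number of digits [12]. So we can compute rationals $\beta_j$ with $|\beta_j-\operatorname{Re}\zeta_j|\le\varepsilon_1$, taking $\beta_j=0$ for the added root. Let $\Delta(s)=\min_j|s-\beta_j|$, and note that $\Delta(s)\le s$ for $s>0$.

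Let $s_0>0$ satisfy $\Delta(s_0)\ge2\varepsilon_1$, so that $|s_0-\zeta_j|\ge\Delta(s_0)/2$ for all $j$. Put
$$t_0=s_0^N,\qquad\rho=\frac{\Delta(s_0)}{16Rs_0}.$$
On the disc $|t-t_0|\le\rho t_0$ we have $|s-s_0|\le2\rho s_0\le|s_0-\zeta_j|/(4R)$. Hence each quotient $(s-\zeta_j)/(s_0-\zeta_j)$, and its inverse, differs from 1 by at most $1/(3R)$. Since $e^{1/3}-1<1/2$, the pair $(t_0,\rho)$ is regular. Put $\vartheta=\eta/(32RN)$. If $s$ is real and $|s-s_0|\le\vartheta\Delta(s_0)$, then $|s/s_0-1|\le\eta\rho/(2N)$, so $s^N$ belongs to the core.

Take the pairs given by all points
$$s_0=\beta_j\pm2\varepsilon_1(1+\vartheta)^l,\qquad l=0,1,\dots,\quad 2\varepsilon_1(1+\vartheta)^l\le T,$$
for which $s_0>0$ and $\Delta(s_0)\ge2\varepsilon_1$. Their number and sizes are polynomial.

Suppose $0<s\le T^{1/N}$ and $\Delta(s)=|s-\beta_j|\ge2\varepsilon_1$. Then $\beta_j\ge0$, and $\beta_j$ is also nearest to every point between $\beta_j$ and $s$. So one of the chosen points $s_0$ lies between them and satisfies $|s-s_0|\le\vartheta\Delta(s_0)$. The remaining values of $s$ have measure at most $4R\varepsilon_1$, and $dt/ds\le NT$. ∎

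We use two known results.

* **Flatness theorem** (see [13]). There is an integer $\omega_n$ with the following property. If a compact convex set $V\subset\mathbb R^n$ has no integer point, then some $d\in\mathbb Z^n\setminus\{0\}$ satisfies $d\cdot(y-z)\le\omega_n$ for all $y,z\in V$. For $V$ without interior, apply the usual statement to a small neighbourhood of $V$.
* **Khachiyan–Porkolab theorem** [5]. Let a convex set be defined by a first-order formula over the reals, with integer polynomials and a fixed number of free and quantified variables. Then one can find an integer point of the set, or show that there is none, in polynomial time.

The second theorem applies to the sets $V$ of Theorem 1. It also applies to the set of real $d$ with $d\cdot(y-z)\le\omega_n$ for all $y,z\in V$, which is convex and symmetric. Adding the constraint $d_j\ge1$, for $j=1,\dots,n$ in turn, we find a nonzero integer $d$ in this set if one exists. The recursion below follows Lenstra [4].

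**ALGORITHM 1** (for problem (5)).

*Initialization.* If $n=0$, test the only point and stop. Otherwise apply Lemma 5, with $\varepsilon=\varepsilon_0/(2(m+1)^n)$, to every independent set $I$. Keep the pairs for which $I$ is admissible at $t_0$. Let $V_1,V_2,\dots$ be the corresponding sets of Theorem 1, with base points $x_0^1,x_0^2,\dots$. Set $k=1$.

*$k$-iteration:*

1. If the list is exhausted, report that (5) has no solution and stop.
2. If $V_k$ contains an integer point, output it and stop.
3. Find $d\in\mathbb Z^n\setminus\{0\}$ with $d\cdot(y-z)\le\omega_n$ for all $y,z\in V_k$.
4. Consider each integer $j$ with $|j-d\cdot x_0^k|\le33\omega_n$. If the hyperplane $d\cdot x=j$ has integer points, parametrize them affinely by $\mathbb Z^{n-1}$ and solve (5) on them recursively. If a solution is found, output it and stop.
5. Go to the $(k+1)$-iteration.

**THEOREM 2.** *Let $n$ be fixed. If $\kappa(f,g)\le\kappa^*(p,q)-\delta$, then problem (1) can be solved exactly in time polynomial in the size of the data, in $p+q$ and in $1/\delta$.*

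PROOF. By Section 2, it suffices to show that Algorithm 1 solves (5) in polynomial time. Every point which it outputs is a solution, by Lemma 2a), Theorem 1 and induction on $n$.

Conversely, let $x$ be a solution. There are at most $(m+1)^n$ independent sets, so their uncovered sets have total measure at most $\varepsilon_0/2$. By Lemma 2b), some $t\in(0,T]$ outside all of them satisfies $F(x,t)<\gamma t^b$. Some $I$ is admissible at this $t$, and $t$ lies in the core of one of the pairs computed for $I$. That pair was kept. If $V_k$ is its set, Theorem 1 gives $x\in x_0^k+33(V_k-x_0^k)$. So, unless the algorithm has already stopped with a solution, $x$ lies on one of the hyperplanes of step 4. The restricted problem satisfies (4) and the conditions of Lemma 1, with the same $U$ and $c$. By induction a solution is found.

Each call does polynomial work and makes polynomially many recursive calls. Their data have polynomial size, the parametrizations being obtained from the Hermite normal form. The depth of the recursion is at most $n$, which is fixed. ∎

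## 5. Minimizing the product at the threshold and in variable dimension

We use the following problem, shown to be NP-complete by Manders and Adleman [14].

(QC) *Given integers $0\le r<M$ and $c\ge1$, is there an integer $x$ with $0\le x\le c$ and $x^2\equiv r\pmod M$?*

As in [9], we look for lattice points on a parabola. The new point is to obtain this parabola from two positive separable convex factors.

**THEOREM 3.** *It is NP-hard to minimize $fg$ over $\mathbb Z^2$, where $f,g$ are separable strictly convex quadratics, positive on $\mathbb R^2$, with spread exactly 9. The same holds over a box in $\mathbb Z_+^2$.*

PROOF. Let
$$f=2+2(X+Y)+X^2+3Y^2,\qquad g=2-2(X+Y)+3X^2+Y^2 .$$
Both functions have minimum $2/3$ on $\mathbb R^2$, and their spread is 9. With $u=X+Y$ and $v=X-Y$ we have
$$fg=(2+u^2+v^2)^2-u^2(2-v)^2=4+(u^2+2v)^2+v^2(u^2+v^2).$$

Given an instance of (QC), put $E=20c^3$ and $\varepsilon=1/(2ME)$, so that $\varepsilon c^3\le1/40$. Substitute
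$$X=\varepsilon x,\qquad Y=2\varepsilon^2(My+r),\qquad (x,y)\in\mathbb Z^2 .$$
This preserves separability, positivity and the spread. Put $k=M(y-Ex)+r$. For fixed $x$, the number $k$ runs through all integers congruent to $r$ modulo $M$. We have $v=-2\varepsilon^2k$ and $u=2\varepsilon(x+\varepsilon k)$. Hence $fg=4+16\varepsilon^4G$, where
$$G=\big((x+\varepsilon k)^2-k\big)^2+\big(\varepsilon k(x+\varepsilon k)\big)^2+(\varepsilon^2k^2)^2 .$$
In particular,
$$G=\varepsilon^2x^6(5+6\varepsilon x+3\varepsilon^2x^2)\quad\text{if }k=x^2. \tag{10}$$
Let $\theta=5\varepsilon^2(c+\frac12)^6$, and note that $\theta<1/16$. We show that $\min G\le\theta$ if and only if (QC) is solvable.

If $x$ solves (QC), take $k=x^2$. Then $G\le\varepsilon^2(5c^6+7\varepsilon c^7)<\theta$. Since $y=Ex+(x^2-r)/M$, this point lies in the box
$$0\le x\le c,\qquad0\le y\le2Ec. \tag{11}$$

Conversely, let $G\le\theta$ at a point of $\mathbb Z^2$. Each of the three quantities squared in $G$ has absolute value less than $1/4$. Therefore
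$$|x^2-k|=\big|\big((x+\varepsilon k)^2-k\big)-2\varepsilon k(x+\varepsilon k)+\varepsilon^2k^2\big|<1,$$
and so $k=x^2$. The last factor in (10) is always at least 2, which gives $|x|\le2c$. That factor is then at least $5-12\varepsilon c>5(1-\frac1{4c})$. If $|x|\ge c+1$, we would get $G>5\varepsilon^2(c+1)^5(c+\frac12)>\theta$. Hence $|x|$ solves (QC). ∎

For general exponents, the hard instances come from the case of equality in (7).

**THEOREM 4.** *Fix $p,q$. Problem (1) is NP-hard over boxes in $\mathbb Z_+^2$ for separable strictly convex quadratics with $\kappa(f,g)<\kappa^*(p,q)$, when no gap $\delta$ is prescribed.*

PROOF. We first work with real algebraic coefficients. All constants below depend only on $p,q$. Choose $d_\pm>0$ with
$$d_+d_-=\nu/4,\qquad(\kappa^*\mu+1-\mu)d_+=(\kappa^*(1-\mu)+\mu)d_-,$$
and put $\xi_\pm=\mu\pm d_\pm$ and $d=d_++d_-$. By (3), equality holds in (7) for $\kappa=\kappa^*$. That is,
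$$\kappa^*\xi_-(1-\xi_+)=\xi_+(1-\xi_-)>0.$$
The factors $\xi_-$ and $1-\xi_+$ cannot both be negative, since $d_+d_-<\nu$. Hence $0<\xi_-<\xi_+<1$.

Define $u,v$ by $X=u+d_+v$, $Y=u-d_-v$, and let
$$f=1+bu+\frac b{2d}\big[d_-(1-\xi_+)X^2+d_+(1-\xi_-)Y^2\big],$$
$$g=1-au+\frac a{2d}\big[d_-\xi_+X^2+d_+\xi_-Y^2\big].$$
These functions are separable in $X,Y$ and strictly convex, and their spread is $\kappa^*$. With $\mu'=\mu+d_+-d_-$, they can be written as
$$f=1+bu+\frac{b(1+b)}6u^2-\frac{b\nu}4uv+\frac{b\nu(1-\mu')}8v^2,$$
$$g=1-au+\frac{a(1+a)}6u^2+\frac{a\nu}4uv+\frac{a\nu\mu'}8v^2 .$$

Up to monomials $u^iv^j$ with $i+2j\ge5$, the series $\log(1+\beta u+\alpha_0u^2+\alpha_1uv+\alpha_2v^2)$ equals
$$\beta u+\Big(\alpha_0-\frac{\beta^2}2\Big)u^2+\alpha_1uv+\Big(\frac{\beta^3}3-\beta\alpha_0\Big)u^3+\alpha_2v^2-\beta\alpha_1u^2v+\Big(\beta^2\alpha_0-\frac{\alpha_0^2}2-\frac{\beta^4}4\Big)u^4 .$$
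Apply this to $L=a\log f+b\log g$, using $a+b=1$. The coefficients of $u,u^2,uv,u^3$ vanish. Those of $v^2$ and $u^2v$ are $ab\nu/8$ and $ab\nu/4$. That of $u^4$ is
$$\frac{ab}{72}\big[-1+10(a^2+b^2)-7(a^3+b^3)\big]=\frac{ab(2+ab)}{72}=\frac{ab\nu}8 .$$
Put $w=v+u^2$. Then $L-ab\nu w^2/8$ contains only monomials $u^iw^j$ with $i+2j\ge5$. Since $2|u^3w|\le|u|^5+|u|w^2$, near the origin we have
$$L=\frac{ab\nu}8w^2+O\big(|u|^5+(|u|+|w|)w^2\big). \tag{12}$$

Given an instance of (QC), let $E=E_0c^5$, where $E_0$ is a large integer constant, and let $\varepsilon=1/(dME)$. The implied constants below do not depend on $E_0$. Substitute $X=\varepsilon x$ and $Y=d\varepsilon^2(My+r)$, and restrict $(x,y)$ to the box (11). With $k=M(y-Ex)+r$ we obtain
$$v=-\varepsilon^2k,\qquad u=\varepsilon(x+d_+\varepsilon k),\qquad w=\varepsilon^2\big((x+d_+\varepsilon k)^2-k\big).$$
On the box, $\varepsilon k=O(c)$ and $u,v=O(\varepsilon c)$, while $\varepsilon c^5=O(1/E_0)$. So for large $E_0$, both $f$ and $g$ are close to 1 there, and (12) applies.

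A solution of (QC), with $k=x^2$, gives $w=O(\varepsilon^3c^3)$. Hence it gives $L\le C_1(\varepsilon c)^5$ for a constant $C_1>0$.

Conversely, let $L\le2C_1(\varepsilon c)^5$ at an integer point of the box. By (12), $w^2=O(\varepsilon^5c^5)$, that is, $(x+d_+\varepsilon k)^2-k=O(E_0^{-1/2})$. Hence $k=O(c^2)$, and then $x^2-k=O(E_0^{-1/2}+\varepsilon c^3)$. For large $E_0$ this forces $k=x^2$, so $x$ solves (QC).

Finally, round the coefficients of $f,g$, as polynomials in $x,y$, to rationals with polynomially many digits, changing $L$ on the box by less than $C_1(\varepsilon c)^5/4$. The four quadratic coefficients can be rounded in the directions which strictly decrease the spread. The minimum of $f^pg^q=e^{NL}$ still decides (QC). ∎

Adding variables fixed at zero, we obtain from Theorems 2 and 4 the following classification.

**COROLLARY 1.** *Fix $n\ge2$, the exponents $p,q$, and $\kappa\ge1$. On instances of spread at most $\kappa$, problem (1) is solvable in polynomial time if $\kappa<\kappa^*(p,q)$, and is NP-hard if $\kappa\ge\kappa^*(p,q)$. The same holds for separable functions over general supermatroids of the tree type. For the product $fg$ the threshold is 9.*

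REMARK 2. The spread in Theorem 4 is a rational number of polynomial size, and $\kappa^*$ is a fixed algebraic number. Their difference is therefore at least $2^{-\mathrm{poly}}$. Hence $1/\delta$ cannot be replaced by $\log(1/\delta)$ in Theorem 2 unless P = NP.

It remains to see that the dimension must be fixed, even for separable functions on a box. The encoding by residues below is in the spirit of Lagarias [15].

**THEOREM 5.** *If $n$ is part of the input, it is NP-hard to minimize $fg$ over an integer box, where $f$ is a separable convex quadratic, $g$ is linear, and both are positive on the box. These instances have spread 1.*

PROOF. Take a subset sum instance with positive integers $a_1,\dots,a_l$ of sum $S$ and a target $0\le a_0\le S$. The numbers $M_j=1+8jSl\cdot l!$, $1\le j\le l$, are pairwise coprime. Put $\vartheta=\sum_j\lceil M_ja_j/(2S)\rceil/M_j$ and $\iota=1/(64S^2)$, and let
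$$\Phi(s)=\sum_{j=1}^l\operatorname{dist}\big(s,\tfrac12+M_j\mathbb Z\big)^2+\operatorname{dist}\big(\vartheta s,\tfrac{a_0}{2S}+\mathbb Z\big)^2 .$$

Let $s$ be an integer. If some residue $s_j=s\bmod M_j$ is not 0 or 1, then $\Phi(s)\ge l/4+2$. Otherwise the first sum equals $l/4$, and modulo 1 the number $\vartheta s$ is within $1/(8S)$ of $\sum s_ja_j/(2S)$. By the Chinese remainder theorem, $\min_{\mathbb Z}\Phi\le l/4+\iota$ if the instance is solvable, and $\min_{\mathbb Z}\Phi\ge l/4+9\iota$ if it is not.

The function $\Phi$ has Lipschitz constant $\Lambda=\vartheta+\sum M_j$. Hence the minimum over $\mathbb R$ of
$$\Phi(s)+\frac{\Lambda^2}{4\iota}\operatorname{dist}(s,\mathbb Z)^2$$
lies between $\min_{\mathbb Z}\Phi-\iota$ and $\min_{\mathbb Z}\Phi$. This function has the form $\sum_{j=0}^{l+1}\pi_j\operatorname{dist}(s,\alpha_j\mathbb Z+\beta_j)^2$, with rational data and $\pi_j,\alpha_j>0$.

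Put $X_j=\alpha_jx_j+\beta_j$ and $\pi=\sum\pi_j$, and let $\ell=\sum\pi_jX_j/\pi$ and $Q=\sum\pi_jX_j^2/\pi$. Minimizing over $s$ first, we see that the above minimum equals that of $\pi(Q-\ell^2)$ over $x\in\mathbb Z^{l+2}$. In the unsolvable case it is at least $l/4+8\iota$. In the solvable case we may take $0\le s<\prod M_j$, so a value at most $l/4+\iota$ occurs in a box with computable bounds of polynomial size.

Let $f=1+\varepsilon\ell+\varepsilon^2Q$ and $g=1-\varepsilon\ell$. Then
$$fg=1+\varepsilon^2(Q-\ell^2)-\varepsilon^3\ell Q .$$
For a small rational $\varepsilon>0$ of polynomial size, both factors are positive on the box and $\varepsilon\pi|\ell Q|<\iota$ there. The minimum of $fg$ then distinguishes the two cases. ∎

We note that the degree of the polynomial in Theorem 2 depends on $n$, and that Algorithm 1 has not been implemented. We do not know whether, over general supermatroids, this degree can be made independent of $n$.
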